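\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\lms}{\{\mskip-5mu\{}
\newcommand{\rms}{\}\mskip-5mu\}}
\newcommand{\Igel}{\textsc{Igel}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Higher-Order Encodings Can Flatten 1-WL,\\ but Only by a Polylogarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On graphs with $n$ nodes, the Weisfeiler--Leman test (1-WL) may have to nest multisets about $n$ levels deep. Structural encodings such as \Igel{} aim to replace this nesting by a few wide aggregations. We ask how much nesting can be removed by any encoding built from multisets over tuples of nodes. For large $n$ and every $2\le k\le n$, we construct bounded-degree graphs that 1-WL distinguishes, but on which encodings over $k$-tuples need depth $\Omega(n/(\log k\,\log\log 2k))$. In particular, \Igel{} alone does not subsume 1-WL. Conversely, if the tuple length is unrestricted, any two graphs with $n$ nodes and $m$ edges that 1-WL distinguishes are distinguished at depth $O((n+m)\log\log n/\log n)$, and also at depth $O(n\log\log n/\sqrt{\log n})$. On sparse graphs, the worst-case depth with unrestricted tuples is therefore $n/\log n$, up to a factor $O(\log\log n)$ in each direction.
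\end{abstract}

\section{Introduction}

The expressivity of Message Passing Graph Neural Networks (MP-GNNs) is usually measured against the 1-WL test~\cite{xu,morris}. Matching the test can take many layers. Each iteration wraps the previous node descriptions in one more multiset, and some pairs of $n$-node graphs are separated only after $(1-o(1))n$ iterations~\cite{kv}.

Distance encodings, subgraph GNNs and higher-order networks~\cite{de,esan,morris} aggregate over much more than a neighborhood in one step, so one may hope that they make this depth unnecessary. Alvarez-Gonzalez, Kaltenbrunner and G\'omez~\cite{igel} state a strong form of this hope. Their encoding \Igel{} is a histogram of distances and degrees in an ego-network. Their Lemma~1 asserts that it is at least as expressive as 1-WL, and the argument \emph{flattens} the nested multisets of 1-WL into one multiset indexed by iteration. That step forgets which degrees were nested together, and the lemma turns out to be false. It leaves a natural question: \emph{how far can 1-WL be flattened?}

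In this work, we show that the best possible saving is a polylogarithmic factor. We consider all encodings obtained by nesting multisets over tuples of nodes. Even with tuples of unrestricted length, depth $\Omega(n/(\log n\log\log n))$ is needed to match 1-WL. With such tuples, sublinear depth always suffices, and on sparse graphs our two bounds differ by a factor $O((\log\log n)^2)$. The saving is specific to 1-WL: distinguishing arbitrary non-isomorphic graphs takes linear depth, even at bounded degree~\cite{cfi}. To our knowledge, neither a sublinear upper bound nor a near-linear lower bound for unrestricted tuples has appeared before. Appendix~\ref{app:related} reviews earlier results and the sources of our techniques.

\section{Nested Multisets as Graph Encodings}

Graphs are finite and simple, and their nodes may carry colors. We write $N(v)$ for the neighbors of $v$, $l(u,v)$ for distance and $\lms\cdot\rms$ for a multiset. Logarithms are to base~2. We always compare two graphs $G_1,G_2$ with equally many nodes.

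The 1-WL test repeatedly splits color classes according to the multiset of neighboring colors. A partition of the disjoint union $G_1\sqcup G_2$ is \emph{equitable} if it refines the colors and any two nodes of a class have equally many neighbors in each class. It is \emph{balanced} if each class has equally many nodes in both graphs. We use the standard fact that 1-WL fails to distinguish $G_1$ from $G_2$ exactly when a balanced equitable partition exists~\cite{rsu}.

\subsection{Order and Depth}

\begin{definition}
Let $\beta$ be a $k$-tuple of nodes of $G$, in which some entries may be blank. Let $T^k_0(\beta)$ record the colors, equalities and adjacencies of its entries, and put
\[
T^k_{r+1}(\beta)=\Big(T^k_0(\beta),\ \big(\lms T^k_r(\beta[i\mapsto w]) : w\in V(G)\rms\big)_{1\le i\le k}\Big).
\]
Write $G_1\equiv^k_r G_2$ if $T^k_r$ agrees on their all-blank tuples. An encoding has \emph{order} $k$ and \emph{depth} $r$ if, on graphs of the given size, it is a function of $T^k_r$.
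\end{definition}

Order and depth are the number of variables and the quantifier depth in first-order logic with counting. Order $n$ is as strong as unrestricted order.

Our proofs use Hella's game~\cite{hella} with $k$ pairs of pebbles. In each round, Spoiler picks up a pair, Duplicator chooses a bijection $\pi:V(G_1)\to V(G_2)$, and Spoiler places the pair on some $u$ and $\pi(u)$. Spoiler wins when the pebbled pairs do not form a partial isomorphism. By induction on $r$, Duplicator can survive $r$ rounds exactly when $G_1\equiv^k_rG_2$.

\subsection{Where \Igel{} and GNNs Sit}\label{sec:models}

The \Igel{} code of $v$ at radius $\alpha$ is the multiset, over nodes $u$ with $l(v,u)\le\alpha$, of the pairs
\[
\big(l(v,u),\ |\{w\in N(u): l(v,w)\le\alpha\}|\big).
\]
Distances have order $3$ and depth $\lceil\log n\rceil$, by repeatedly choosing midpoints. So the multiset of all \Igel{} codes has order $3$ and depth $\lceil\log n\rceil+3$, for every $\alpha$. Repeated squaring likewise gives depth $O(\log n)$ for the first $n$ powers of the adjacency and random walk matrices.

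Depth adds under composition. One layer of message passing, of attention with pair features, or of a node-based subgraph GNN has constant order and adds constant depth. Running $k$-WL for $r$ iterations and pooling has order at most $k+1$ and depth at most $r+k$.

\section{Theoretical Findings: How Much Depth Does 1-WL Need?}

\textbf{--- Limits of flattening.} Raising the order to $k$ saves little more than a factor $\log k$ (Appendix~\ref{app:lower}).

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that, for all large $n$ and all $2\le k\le n$, there are connected uncolored $n$-node graphs $G_1,G_2$ of maximum degree at most $C$ that 1-WL distinguishes, while
\[
G_1\equiv^k_r G_2\qquad\text{for all } r\le \frac{c\,n}{\log k\,\log\log 2k}.
\]
The same holds for colored graphs whose color classes have at most $C$ nodes.
\end{theorem}

Together with Section~\ref{sec:models}, this gives the following.

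\begin{corollary}
For all large $n$, some pair of $n$-node graphs is distinguished by 1-WL but is \Igel{}-equivalent for every $\alpha$. Moreover, a model of fixed order, with input features of depth $o(n)$ and layers of constant depth, needs $\Omega(n)$ layers to be as expressive as 1-WL on $n$-node graphs.
\end{corollary}

This refutes Lemma~1 of~\cite{igel}. It remains true that adding \Igel{} features to a sufficiently deep MP-GNN takes it beyond 1-WL.

\medskip\noindent
\textbf{--- Flattening with informative features.} When few nodes share a color, the factor $\log k$ can be achieved (Appendix~\ref{app:small}).

\begin{theorem}\label{thm:small}
Let $G_1,G_2$ be distinguished by 1-WL, where $G_1$ has at most $n$ nodes, at most $m$ edges and color classes of size at most $s$. For every $2\le k\le n$, they are distinguished at order $k$ and depth
\[
O\!\left(\frac{(n+m)\log 2s}{\log k}\right).
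\]
\end{theorem}

For bounded degree and bounded color classes, Theorems~\ref{thm:lower} and~\ref{thm:small} determine the trade-off between order and depth up to a factor $O(\log\log 2k)$.

\medskip\noindent
\textbf{--- Flattening on arbitrary graphs.} With unrestricted order no features are needed, because distances to marked nodes can supply them (Appendix~\ref{app:all}).

\begin{theorem}\label{thm:all}
Let $G_1,G_2$ be $n$-node graphs, colored or not, that 1-WL distinguishes. Let $G_1$ have $m$ edges. With unrestricted order, they are distinguished at each of the depths
\[
\text{(a)}\quad O\!\left(\frac{(n+m)\log\log n}{\log n}\right),
\qquad\qquad
\text{(b)}\quad O\!\left(\frac{n\log\log n}{\sqrt{\log n}}\right).
\]
\end{theorem}

\noindent
\textbf{--- Homomorphism counts.} Two graphs are 1-WL-equivalent exactly when they have the same homomorphism counts from all trees~\cite{dvorak}. They are equivalent at depth $r$ and unrestricted order exactly when they have the same counts from all graphs of treedepth at most $r$~\cite{grohetd}. So on $n$-node graphs, the counts from trees are determined by those from graphs of treedepth $O(n\log\log n/\sqrt{\log n})$, while treedepth $o(n/(\log n\log\log n))$ is not enough.

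\section{Conclusions}

The nesting in 1-WL can be reduced to sublinear depth on every graph, but in the worst case no order saves more than a polylogarithmic factor. These are statements about expressivity. The constants in Theorem~\ref{thm:lower} are large, and Theorem~\ref{thm:all} uses an order comparable to its depth, so it gives no efficient algorithm. Three questions remain open: whether the $\log\log$ factors can be removed, whether dense graphs also allow depth $n/(\log n)^{1-o(1)}$, and whether a speed-up as in Theorem~\ref{thm:small} holds for small $k$ without a bound on the color classes.

\appendix

\section{Relation with Previous Works}\label{app:related}

\textbf{Iteration numbers.} 1-WL can need $n-1$ iterations to stabilize~\cite{km} and $(1-o(1))n$ to distinguish two graphs~\cite{kv}. The corresponding question for $k$-WL is studied in~\cite{furer,gln,glns,dn}. Deciding 1-WL equivalence is P-complete~\cite{grohep}. This is conditional evidence against polylogarithmic depth at fixed order, whereas Theorem~\ref{thm:lower} is unconditional and covers all orders.

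\textbf{Trading order for depth.} The closest lower bounds concern structures that a low-order test distinguishes, but that remain slow at higher order. Immerman~\cite{imm} obtained depth $2^{\Omega(\sqrt{\log n})}$ at unrestricted order. Berkholz and Nordstr\"om~\cite{bn} gave structures distinguished by 2-WL on which $k$-WL needs $\Omega(n^{1/(1+\log k)})$ iterations. Superlinear trade-offs are known for structures of higher arity~\cite{gln}, and for graphs when the dimension is less than doubled~\cite{dr}. Neither applies to pairs distinguished by 1-WL.

\textbf{Techniques.} Like~\cite{imm,bn}, our lower bound uses a triangular parity system, which we turn into graphs with the gadgets of~\cite{cfi}. Its recursive shape is modeled on the pebbling graphs of Paul, Tarjan and Celoni~\cite{ptc}. Respecting all sparse sums of equations is the idea behind the width bounds of~\cite{bsw,sch}. What we add is a notion of sparsity that moves through the system as the game proceeds.

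Our upper bound combines Hopcroft's rule of skipping the largest part~\cite{hop} with the recursion of Hopcroft, Paul and Valiant~\cite{hpv}, in the form used for depth in~\cite{pv,dt}. Marking a set that hits all large distinguishing sets is Babai's method~\cite{babai}. Marking nodes to make color classes nearly homogeneous is also used in~\cite{dgnn}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A Recursive Parity System}

We build a directed acyclic graph $F$, whose vertices we call \emph{gates}. Each gate $p$ has a variable $x_p\in\mathbb F_2$ and an equation
\[
x_p+\sum_{v:\,p\to v}x_v=0 .
\]
We identify sets of gates with vectors over $\mathbb F_2$. The \emph{signal} of a set $b$ is the vector $\sigma(b)$ given by
\[
\sigma(b)_v=b_v+\sum_{p:\,p\to v}\sigma(b)_p .
\]
It indicates the equations whose left sides add up to $\sum_{v\in b}x_v$. The map $\sigma$ is linear, and the set of gates occurring in the equation of $p$ has signal $\{p\}$.

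Put $\delta=1/200$ and $w_h=2^hw_0$, where $w_0$ is a constant chosen below. A \emph{block} $B$ of height $h$ has two \emph{layers}, $\In(B)$ and $\Out(B)$, of $w_h$ gates each.
\begin{itemize}
\item A block of height $0$ is a \emph{leaf}. It has one more gate, its \emph{trigger}, with arcs to all of $\In(B)$.
\item A block of height $h\ge1$ also contains a first child $B'$ and a second child $B''$, both of height $h-1$. It has three \emph{bundles} of arcs:
\[
\In(B)\to\In(B'),\qquad \In(B')\cup\Out(B')\to\In(B''),\qquad \In(B'')\cup\Out(B'')\to\Out(B).
\]
\end{itemize}
The graph $F$ consists of $t$ \emph{top blocks} $B_1,\dots,B_t$ of a common height $h\ge1$, with connecting bundles $\In(B_i)\cup\Out(B_i)\to\In(B_{i+1})$. We number its $t2^h$ leaves in the natural order.

A block of height $i$ has at most $(2i+3)w_i$ gates. Set $q_i=\varepsilon w_i/\log(i+2)$, and call the block \emph{light for $b$} if it contains at most $q_i$ gates of $b$. The number of its subsets of size at most $q_i$ is at most
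\begin{equation}\label{eq:entropy}
\big(e(2i+3)w_i/q_i\big)^{q_i}\le 2^{\varepsilon(\log(1/\varepsilon)+O(1))w_i}\le 2^{\delta w_i}
\end{equation}
for a small enough constant $\varepsilon$. Fix such an $\varepsilon$ and an integer $w_0\ge\max(1/\varepsilon,1/\delta)$.

For a given signal, a layer is \emph{loud} if more than a $\delta$ fraction of its gates have signal $1$. It is \emph{very loud} if the fraction exceeds $2\delta$. A bundle \emph{amplifies} if its target layer is very loud or none of its source layers is loud.

\begin{lemma}\label{lem:amp}
The bundles can be chosen so that the degrees of $F$ are bounded by an absolute constant and the following hold for the signal of every set $b$.
\begin{enumerate}
\item[(i)] If a block $B$ of positive height is light for $b$ and $\In(B)$ is not very loud, then its three bundles amplify.
\item[(ii)] If $B_i$ and $B_{i+1}$ are light for $b$ and $\In(B_i)$ is not very loud, then their connecting bundle amplifies.
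\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be a source layer and $Y$ the target layer of a bundle. Their sizes differ by a factor of $1$ or $2$. We first find a bounded-degree bipartite graph in which any subset of $X$ of density above $\delta$ has at least $|Y|/2$ neighbors. Let $w=\max(|X|,|Y|)$, and map $\{1,\dots,w\}$ onto each of $X$ and $Y$ with equal fibers. Take the edges given by $3/\delta$ random permutations of $\{1,\dots,w\}$. Fixed subsets of $X$ and $Y$ of densities above $\delta$ and $1/2$ span no edge with probability at most $2^{-3w}$. There are at most $4^w$ pairs of subsets, so the graph exists.

Form the bundle by keeping each edge of these graphs independently with probability $1/2$. Condition on the signal in the source layers, and suppose one of them is loud. Then at least $|Y|/2$ gates of $Y$ receive independent uniform bits, whatever fixed vector $b$ and the triggers add to them. Hence $Y$ fails to be very loud with probability at most $2^{-(1/2-\eta)|Y|}$, where $\eta<0.081$ is the binary entropy of $2\delta$.

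We choose the bundles by induction on the height $i$, using identical copies for all blocks of one height. Arcs enter $B$ from outside only at $\In(B)$. So the signal in $B$ is determined by the signal on $\In(B)$ and by $b\cap B$. Under the hypotheses of (i), these have at most $2^{(\eta+\delta)w_i}$ possible values, by~\eqref{eq:entropy}. Fix them and expose the three bundles in order. The source signal of each is known before it is exposed, and each target has at least $w_i/2$ gates. The total failure probability is therefore at most
\[
3\cdot 2^{(\eta+\delta)w_i}\cdot 2^{-(1/4-\eta/2)w_i}<1 .
\]
For (ii), the same calculation has one more factor $2^{\delta w_h}$, for $b\cap B_{i+1}$, and the bound is still below $1$. We use one successful bundle for all connections.
\end{proof}

\subsection{Loud Signals Persist}

The \emph{view} of a leaf $\theta$ is the following list of blocks: the top blocks that precede $\theta$, in order, and then the blocks that contain $\theta$, from largest to smallest. A set $b$ is \emph{loud at $\theta$} if $\sigma(b)$ makes $\In(B)$ loud for some $B$ in this list. We define \emph{very loud at $\theta$} likewise.

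\begin{lemma}\label{lem:persist}
Suppose that all top blocks, and all blocks containing $\theta$, are light for $b$. If $b$ is loud at $\theta$, then it is very loud at every leaf $\theta'>\theta$.
\end{lemma}

\begin{proof}
Let $B$ be the first block in the view of $\theta$ with $\In(B)$ loud.

--- Suppose $B$ contains $\theta'$. Then it also contains $\theta$, so it is not a leaf. If $\In(B)$ is very loud, we are done. Otherwise Lemma~\ref{lem:amp}(i) makes $\In(B')$ very loud, and then $\In(B'')$. One of these two children contains $\theta'$.

--- Suppose $B$ is a top block $B_i$ that does not contain $\theta'$. Both $B_i$ and $B_{i+1}$ are in the view of $\theta'$. By Lemma~\ref{lem:amp}(ii), one of $\In(B_i)$ and $\In(B_{i+1})$ is very loud.

--- Otherwise, $B$ contains $\theta$ but not $\theta'$, and is not a top block. Every proper ancestor $A$ of $B$ is light, and $\In(A)$ is not loud, so the bundles of $A$ amplify. Thus if a child of $A$ has a loud layer, then $\Out(A)$ is very loud. By induction, every proper ancestor of $B$ has a very loud $\Out$ layer.

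If some ancestor contains $\theta'$, take the smallest one, $A$. Its first child is $B$ or an ancestor of $B$, so it has a loud layer. Hence $\In(A'')$ is very loud, and $A''$ contains $\theta'$. If no ancestor contains $\theta'$, apply Lemma~\ref{lem:amp}(ii) to the top block containing $B$. The next top block then has a very loud $\In$ layer, and it is in the view of $\theta'$.
\end{proof}

Now let an adversary ask for the values of gates one at a time. A gate is \emph{held}, with a fixed value, until the adversary releases it. The trigger $g_0$ of the first leaf is always held, with value $1$.

\begin{lemma}\label{lem:strategy}
Suppose that at most $q_h$ gates are held at any time and that $(j+1)(1+\log(h+2))\le t2^h$. Then Duplicator can answer $j$ questions so that every equation whose gates are all held is satisfied.
\end{lemma}

\begin{proof}
Let $Q$ be the set of held gates. Call $b\subseteq Q$ \emph{odd} if its values sum to $1$. Duplicator maintains a leaf $\theta$ such that
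\begin{quote}
all blocks containing $\theta$ are light for $Q$, and every odd $b\subseteq Q$ is loud at $\theta$.
\end{quote}
This suffices: the gates of one equation have a signal of weight $1\le\delta w_0$, so they cannot form an odd set. Initially $\theta$ is the first leaf. The invariant holds because every $q_i\ge1$ and $\sigma(\{g_0\})$ is $1$ on all of $\In(\theta)$. Releasing a gate preserves the invariant.

When asked for a new gate $g$, she moves to the first leaf $\theta'>\theta$ all of whose containing blocks are light for $Q\cup\{g\}$. By Lemma~\ref{lem:persist}, every odd subset of $Q$ is very loud at $\theta'$. Consider the sets $b\subseteq Q$ for which $b+\{g\}$ is not loud at $\theta'$. By linearity, the sum of two such sets is not very loud at $\theta'$, so it is not odd. All these sets therefore have the same sum of values. She gives $g$ this value, or $0$ if there is no such set. Every odd subset of $Q\cup\{g\}$ is then loud at $\theta'$.

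It remains to check that $\theta'$ exists. Let $P$ consist of $g_0$ and all gates asked so far, so $|P|\le j+1$. A leaf that was skipped, or is now unavailable, lies in a block that is not light for $P$. The maximal such blocks are disjoint. One of height $i$ has $2^i$ leaves and contains more than $q_i\ge 2^i/\log(h+2)$ gates of $P$. Together they contain at most $(j+1)\log(h+2)$ leaves. At most $j$ leaves have been used, so one remains.
\end{proof}

\subsection{From Equations to Graphs}

For each gate $v$, take two adjacent nodes $v^0,v^1$. For each equation, take one node for each satisfying assignment $a$ of its variables, and join it to $v^{a(v)}$ for every gate $v$ of the equation. Add a node $z$, joined to $g_0^0$ in $G_1$ and to $g_0^1$ in $G_2$. Each gate, each equation and $z$ get their own color. Degrees and color classes are bounded.

\emph{1-WL distinguishes the graphs.} Take an equitable partition of $G_1\sqcup G_2$. We claim that for each gate $p$, no class contains both a copy of $p^0$ and a copy of $p^1$. Argue in reverse topological order. Two equation nodes of $p$ in the same class agree on all $v$ with $p\to v$, by induction, and so they agree on $p$. Now $p^0$ is adjacent to the node of the zero assignment, and no node in the class of that node is adjacent to a copy of $p^1$. This proves the claim. The two copies of $z$ thus lie in different classes, and the partition is not balanced.

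\emph{Duplicator survives.} Let $d$ bound the number of gates in an equation. For each pebble, Duplicator holds the gates belonging to its color class. To choose a bijection, she treats each class separately. She computes the answers that Lemma~\ref{lem:strategy} would give if the gates of this class were asked next, and maps the class by adding these values. This is well defined on an equation class because the values satisfy the equation. She maps $z$ to $z$.

Once Spoiler picks a node, she adopts the answers computed for its class. All pebbled nodes are then shifted by one assignment with $x_{g_0}=1$, so adjacency is preserved. She survives $r$ rounds with $k$ pebble pairs whenever
\begin{equation}\label{eq:budget}
d\min(k,r)+1\le q_h\qquad\text{and}\qquad (dr+1)(1+\log(h+2))\le t2^h .
\end{equation}

\emph{Removing the colors.} Add a path with one node for each color class, joined to all of that class. Attach $d'$ pendant nodes to each path node, where the constant $d'$ exceeds every degree off the path. Attach boundedly many more to the first path node, so that it has the unique largest degree. Then 1-WL recognizes the pendant nodes and the position of each path node, and so recovers the colors. The graphs are connected and have at most $At(h+1)2^h$ nodes, for a constant $A$. Any larger number of nodes is obtained by extending the path in the same way and giving its first node at most $d'$ further pendant nodes. Duplicator fixes all new nodes. Her strategy works whether we forget all colors or give each new node its own color.

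\emph{Parameters.} Let $h\ge1$ be least with $q_h\ge dk+1$, so $h=O(\log k)$. If $A(h+1)2^h\le n$, take $t=\lfloor n/(A(h+1)2^h)\rfloor$. Otherwise decrease $h$ to the largest value with $A(h+1)2^h\le n$, and take $t=1$. In both cases $t2^h=\Omega(n/h)$, and~\eqref{eq:budget} holds with $r=\Omega\big(n/(h\log(h+2))\big)$. Since $h=O(\log k)$, Theorem~\ref{thm:lower} follows. \qed

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

If the graphs differ in their number of edges or in the size of a color class, Spoiler wins in two rounds. Assume they do not. We first write 1-WL as a short sequential computation, and then let Spoiler trace it backwards while skipping most of it.

\subsection{A Sequential Refinement}

Let $\Pi_0$ be the color partition of $G_1\sqcup G_2$, and put all its classes in a queue. At step $t\ge1$, remove a set $S_t$ from the queue and let $f_t(y)=|N(y)\cap S_t|$. Obtain $\Pi_t$ by splitting each class of $\Pi_{t-1}$ according to $f_t$. For each class that splits, add all its parts except a largest one to the queue. Sets already in the queue are left unchanged. Stop when the queue is empty.

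By induction, the indicator of each current class is a linear combination of indicators of sets that have been queued. So the final partition is equitable. It is not balanced, because 1-WL distinguishes the graphs.

Step $t$ \emph{writes} the set $W_t$, which consists of the support of $f_t$ and the parts just queued. Step $0$ writes all nodes. Each $W_t$ is a union of classes of $\Pi_t$. Let $\lambda_t(y)$ be the last step before $t$ that wrote $y$. Step $t$ \emph{reads} the set
\[
R_t=S_t\cup W_t\cup\bigcup_{y\in W_t,\ f_t(y)=0}\big(\text{class of $y$ in }\Pi_{\lambda_t(y)}\big).
\]

\begin{lemma}\label{lem:size}
$\sum_t|R_t|=O((n+m)\log 2s)$.
\end{lemma}

\begin{proof}
A queued part has at most half the size of its parent class, so each node lies in at most $1+\log 2s$ sets $S_t$. This gives the stated bound for $\sum_t|S_t|$ and for $\sum_t|\operatorname{supp}f_t|$. A queued part on which $f_t$ vanishes is no larger than a sibling part on which it does not. Hence $|W_t|\le2|\operatorname{supp}f_t|$ for $t\ge1$.

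Suppose step $t$ reads a class $K$ of $\Pi_{t'}$ through the last term, where $t'=\lambda_t(y)$. Then $K\subseteq W_{t'}$. The nodes of $K$ not written between steps $t'$ and $t$ received the value $0$ at every step in between. So they all lie in the class of $y$ in $\Pi_{t-1}$. Step $t$ writes this entire class, since it queues the part where $f_t=0$. Therefore no later step reads $K$ in this way for the same $t'$. The last terms have total size at most $\sum_{t'\ge0}|W_{t'}|$.
\end{proof}

A \emph{record} is a pair $(y,t)$ with $y\in W_t$. It is \emph{bad} if $y$ is pebbled and its partner lies in another class of $\Pi_t$. Spoiler can test any record in one round by pebbling $y$, in whichever graph it lies. The outcome cannot change while that pebble stays. A bad record of step $0$ means that he has won.

If two nodes lie in different classes of $\Pi_{t-1}$, then the step that separated them wrote at least one of them. Consequently,
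\begin{equation}\label{eq:last}
\text{if pebbled partners $y,y'$ are separated by $\Pi_{t-1}$, then $(y,\lambda_t(y))$ or $(y',\lambda_t(y'))$ is bad.}
\end{equation}
No bijection preserves the final partition. Applying~\eqref{eq:last} after the last step, Spoiler obtains a bad record in the first round.

\begin{lemma}\label{lem:step}
From a bad record $(y,t)$ with $t\ge1$, Spoiler needs at most one round to win or to obtain a bad record $(z,\lambda_t(z))$ with $z\in R_t$.
\end{lemma}

\begin{proof}
Let $y'$ be the partner of $y$.

--- Suppose $f_t(y)\ne f_t(y')$. No bijection matches $N(y)\cap S_t$ with $N(y')\cap S_t$. So Spoiler either wins or pebbles a pair with exactly one node $z$ in $S_t$. The set $S_t$ was a class, and was written, at the step that queued it. That step is at most $\lambda_t(z)$, so $(z,\lambda_t(z))$ is bad.

--- Suppose $f_t(y)=f_t(y')$. Then $\Pi_{t-1}$ already separates the pair. If $(y,\lambda_t(y))$ is bad, we are done. Otherwise $y'$ lies in the class of $y$ in $\Pi_{\lambda_t(y)}$, and $(y',\lambda_t(y'))$ is bad by~\eqref{eq:last}. If $f_t(y)\neq0$, then $y'\in W_t$. If $f_t(y)=0$, then $y'$ belongs to the last term of $R_t$.
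\end{proof}

\subsection{Skipping Steps}

For each $t\ge1$ and $z\in R_t$, draw a \emph{link} between steps $\lambda_t(z)$ and $t$, keeping multiplicities. Also draw one between every two consecutive steps. An \emph{input} of an interval $I$ of positive steps is a record $(z,\lambda_t(z))$ with $t\in I$, $z\in R_t$ and $\lambda_t(z)<\min I$. To \emph{cross} $I$ is to start from any bad record of a step in $I$, and either win or reach a bad input of $I$.

Let $\varphi(x)=x/\ln x$ for $x\ge e^2$, and extend it to $[0,e^2]$ by its tangent at $e^2$. This function is increasing, concave and at least $1$.

\begin{lemma}\label{lem:cross}
There is a constant $C_0$ such that Spoiler can cross any interval with $\mu$ internal links in at most $C_0\varphi(\mu)$ rounds, using a fresh pebble pair in each round.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:step} gives the bound $|I|\le\mu+1$, which settles bounded $\mu$. For large $\mu$ we use induction. Let $I_1$ be the longest initial part of $I$ with at most $\mu/2$ internal links, and let $I_2$ be the rest. Adding one step to $I_1$ would give it more than $\mu/2$ links, none of them internal to $I_2$. So $I_2$ also has at most $\mu/2$. Let $\omega$ be the number of links between the two parts.

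--- Suppose $\omega\le2\mu/\ln\mu$. If Spoiler starts in $I_1$, he crosses $I_1$. Otherwise he tests all inputs of $I_2$ that are records of steps in $I_1$. There are at most $\omega$ of them. If one is bad, he crosses $I_1$ from it. If none is, he crosses $I_2$, and the bad input he reaches must precede $I_1$. In each case he crosses only one part. The cost is at most
\[
2\varphi(\mu)+C_0\varphi(\mu/2)\le(2+0.6\,C_0)\varphi(\mu)\le C_0\varphi(\mu)
\]
for $C_0\ge5$.

--- Suppose $\omega>2\mu/\ln\mu$. He crosses $I_2$ and then $I_1$, as needed. By concavity, the cost is at most
\[
2C_0\,\varphi\Big(\frac\mu2\Big(1-\frac2{\ln\mu}\Big)\Big)\le C_0\,\frac{\mu(1-2/\ln\mu)}{\ln\mu-2}=C_0\varphi(\mu).\qedhere
\]
\end{proof}

To finish, put $Z=\sum_t|R_t|$. Lemma~\ref{lem:step} alone wins in at most $Z+1$ rounds with two pebble pairs, which settles bounded $k$. For large $k$, cut the steps greedily into at most $2Z/k+1$ intervals, each of which is a single step or has $\sum|R_t|\le k$. Each has at most $2k$ internal links, so Spoiler crosses it in $O(k/\log k)<k$ rounds. After each crossing he frees all pebble pairs except the one on the bad record. He wins in $O((Z+k)/\log k)$ rounds, and Theorem~\ref{thm:small} follows from Lemma~\ref{lem:size}. \qed

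\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Spoiler now has as many pebbles as he needs. We use two reductions.

\begin{remark}\label{rem:check}
Suppose the nodes receive new colors, which may depend on pebbles that stay in place. Suppose also that Spoiler wins within $r$ rounds from any pebbled pair with different new colors. Then, at a one-time cost of $r+1$ rounds, we may assume that all of Duplicator's bijections preserve the new colors.
\end{remark}

\begin{remark}\label{rem:inherit}
Two graphs distinguished by 1-WL remain so after any of these operations: refining the colors; deleting isomorphic unions of components; deleting the nodes of a partial isomorphism, after recording adjacency to each of them in the colors; complementing, in both graphs, the edges between two color classes or within one. In each case, a balanced equitable partition of the new pair gives one of the old pair, once the matched pairs of deleted nodes are added as classes.
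\end{remark}

\subsection{Sparse Graphs: Distances Make the Classes Small}

For distinct nodes $u,v$, let $D(u,v)=\{z: l(z,u)\ne l(z,v)\}$.

\begin{lemma}\label{lem:dist}
Let $K$ be a set of nodes in a connected graph of maximum degree at most $\Delta$. If $|D(u,v)|<M$ for all distinct $u,v\in K$, then $|K|\le1+M^2(\Delta+1)^2$.
\end{lemma}

\begin{proof}
Assume $|K|\ge2$. Fix $u\in K$, and let $u^*\in K$ be farthest from it, at distance $\rho$. Every node at distance less than $\rho/2$ from $u$ lies in $D(u,u^*)$. So the ball of radius $\lfloor\rho/2\rfloor+1$ around $u$ has at most $M(\Delta+1)^2$ nodes.

For $v\in K\setminus\{u\}$, let $w(v)$ be the first node on a shortest path from $u$ to $v$ that is strictly closer to $v$ than to $u$. It lies in this ball. If $w(v')=w(v)=w$, then
\[
l(v',v)\le l(v',w)+l(w,v)<l(v',w)+l(w,u)=l(v',u),
\]
so $v'\in D(u,v)$. Thus each $w$ has fewer than $M$ preimages.
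\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
Let $\Delta=\lceil\log n\rceil$ and $M=\Delta^2$. Spoiler first pebbles the at most $2m/\Delta$ nodes of $G_1$ of degree above $\Delta$. Record adjacency to the pebbled nodes in the colors of both graphs, and delete these nodes. From now on $G_1$ has maximum degree at most $\Delta$.

Consider those components of $G_1$, and those sets $D(u,v)$, that have at least $M$ nodes. There are at most $n^2$ such sets, so random sampling gives a set $X$ of $O(n\log n/M)=O(n/\log n)$ nodes that meets all of them. Spoiler pebbles $X$. Add to each node's color its vector of distances to these pebbles. A discrepancy in one distance lets him win in $O(\log n)$ rounds, by repeatedly pebbling a midpoint of the shorter path. So Remark~\ref{rem:check} applies.

The components that contain no pebble now have the same total size in both graphs, and those of $G_1$ have fewer than $M$ nodes each. Suppose these two unions of components are not isomorphic. Then some colored component type occurs more often in $G_1$. Spoiler pebbles a node in a component of this type whose partner lies in a component of another type. He then pebbles its whole component. If he has not yet won, the image has a neighbor outside itself, and pebbling that neighbor wins. This takes $O(M)$ rounds.

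Otherwise, delete these components. By Remark~\ref{rem:inherit}, 1-WL still distinguishes the graphs. Each color class of $G_1$ lies within one component. For two nodes $u,v$ in it, $D(u,v)$ misses $X$, and so has fewer than $M$ nodes. By Lemma~\ref{lem:dist}, the classes have size $O(\log^6n)$. Theorem~\ref{thm:small} with $k=n$ now wins in $O((n+m)\log\log n/\log n)$ rounds, which dominates the other costs.
\end{proof}

\subsection{Dense Graphs: Marking Nodes Makes Them Sparse}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
Let $L=\lceil\sqrt{\log n}\,\rceil$. A set $X\subseteq V(G_1)$ divides the nodes $v$ into \emph{cells} according to $N(v)\cap X$. Define the \emph{gain} of a node $z$ as
\[
\sum_{\text{cells }K}\min\big(|K\cap N(z)|,\ |K\setminus N(z)|,\ L\big).
\]
Start with $X=\emptyset$, and add nodes of gain at least $L$ while there are any.

To bound $|X|$, consider a split of a cell whose smaller part has size $a$. Charge $\min(1,L/a)$ to each node of that part. The successive values of $a$ at which a given node is charged decrease by a factor of at least two, so its total charge is at most $\log L+3$. The charges add up to the total gain. Hence $|X|\le n(\log L+3)/L$.

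For the final cells, let $U(z)$ be the union of the cells in which $z$ is adjacent to more than half of the nodes. Every gain is now below $L$, so
\begin{equation}\label{eq:exceptions}
|N(z)\,\triangle\,U(z)|<L\qquad\text{for all } z\in V(G_1).
\end{equation}
Spoiler pebbles $X$, which defines corresponding cells and sets $U(z)$ in $G_2$. Add to the color of each node $z$ its cell and the list of cells that make up $U(z)$. A pair in different cells wins at once, so corresponding cells may be assumed to have equal sizes. A pair with different lists then has different numbers of neighbors in some cell, and wins in one more round. So Remark~\ref{rem:check} applies.

For each pair of new color classes $A,B$ of $G_1$, possibly equal, complement the edges between them if $B\subseteq U(z)$ for $z\in A$, or if $A\subseteq U(z)$ for $z\in B$. Complement the same pairs of classes in $G_2$. This does not change which color-preserving maps are partial isomorphisms. Every edge of the new $G_1$ joins some $z$ to a node of its old set $N(z)\triangle U(z)$. By~\eqref{eq:exceptions}, there are at most $nL$ edges.

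By Remark~\ref{rem:inherit} and part~(a), Spoiler wins in a total of
\[
O\!\left(\frac{n\log L}{L}+\frac{nL\log\log n}{\log n}\right)=O\!\left(\frac{n\log\log n}{\sqrt{\log n}}\right)
\]
rounds.
\end{proof}

\end{document}
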